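# The Optimal Conditionally Invariant Representation in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to equalize errors across demographic groups is to predict from a representation that is independent of the group given the label. When the label is continuous and the group is hidden at prediction time, the best such representation has not been known, even for two Gaussian groups. We determine it in a nonparametric model where an increasing map distorts one group's score and the remaining features are proxies for the group. A single explicit representation is optimal for both groups, for all label distributions, and for every loss that grows with the error. For Gaussian groups with a common covariance, the optimal regressor is the posterior mean given the features *modulo integer multiples of the group shift*. It beats every linear invariant representation, and its worst-case excess error is exponentially smaller when the proxies are strong. When one group's score is noisier instead, we obtain the minimax regressor from a nonlinear convolution equation. The minimax regressors have exact accuracy parity however much the label distributions differ.

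## 1 Introduction

A regression model can be accurate on average and still serve one group much worse than another. Chi, Tian, Gordon and Zhao (2021) attribute this gap to differences between the groups' label distributions and between their representations conditioned on the label. They remove the second difference by training an encoder $Z=g(X)$ against an adversary, aiming at $Z\perp A\mid Y$. The group $A$ is available only during training.

That approach leaves a basic question open. A constant encoder already defeats the adversary, so which invariant encoder predicts best, and how well does it predict? Equivalently, what is the optimal group-blind regressor under equalized odds?

The corresponding question for demographic parity has been answered by optimal transport (Chzhen et al., 2020; Le Gouic et al., 2020; Divol and Gaucher, 2024). Equalized odds imposes one distributional constraint for each value of a continuous label. To our knowledge, explicit optima were known only within linear classes, or when $A$ is itself jointly Gaussian with $(X,Y)$. In the latter case the optimum is linear (Woodworth et al., 2017). With two groups, the answer turns out to be different.

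**Our Contributions.** We treat two standard causes of disparity, biased scores and noisy scores.

- For biased scores, we construct one invariant representation from which every invariant regressor can be matched or improved at all label values at once (Theorem 3.1). This gives a formula for the optimal regressor and the exact frontier of the group errors. It also identifies the limit of the cross-entropy game of Chi et al. (Theorem 3.3).
- For additive bias and noise, we reduce the minimax problem to a convex program over distributions on the line (Theorem 3.4). We solve it for symmetric unimodal noise (Theorem 3.5). For Gaussian noise and weak proxies, we split its value into a bias term and a noise term, up to absolute constants (Theorem 3.6).
- For Gaussian groups, we compute the exact worst-case prices of accuracy parity, conditional invariance and linear conditional invariance (Section 4).

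## 2 Preliminaries

**Notation.** The features $X$ lie in $\mathbb R^d$, the label $Y$ lies in an open interval $\mathcal Y$, and $A\in\{0,1\}$ has $\alpha=\Pr(A=0)\in(0,1)$. The label law in group $a$ is $\pi_a$ and has a finite second moment. We write $\pi_0\wedge\pi_1$ for the common part of the two laws. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Problem Setup.** A *representation* is $Z=g(X,V)$, where $g$ is measurable and $V$ is an independent uniform seed. A *regressor* $\hat Y$ is a real-valued representation. Its mean squared error is $\mathrm{Err}_a$ in group $a$ and $\mathrm{Err}$ overall. A *loss* is a function $\ell(y,z)\ge0$ that is nonincreasing in $z$ for $z\le y$ and nondecreasing for $z\ge y$.

**Definition 2.1.** A representation $Z$ is *invariant* if $Z\perp A\mid Y$. Equivalently, its laws given $(Y=y,A=0)$ and $(Y=y,A=1)$ agree for $\pi_0\wedge\pi_1$-almost every $y$.

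Functions of invariant representations are invariant. Optimizing over invariant encoders and their prediction heads is therefore the same as optimizing over invariant regressors.

**Ranks and Trade-off Curves.** Let $P,Q$ be mutually absolutely continuous laws for an observation $T$, and let $L=dQ/dP$. The *rank* of $T$ is
$$U=P(L<l)+V\,P(L=l),\qquad l=L(T).$$
Under $P$ it is uniform. Its distribution function $f$ under $Q$ is the *curve* of $(P,Q)$, which is a reflected ROC curve. A *test* is a measurable function with values in $[0,1]$.

**Lemma 2.2 (Neyman–Pearson).** The curve $f$ is a convex increasing bijection of $[0,1]$, and every test $\phi$ satisfies
$$\mathbb E_Q\phi\ge f(\mathbb E_P\phi).$$
If $L$ has no atoms, equality forces $\phi=\mathbf 1\{U\le\mathbb E_P\phi\}$ almost surely. With $\Delta=d_{\rm TV}(P,Q)$,
$$\Delta\min(u,1-u)\le u-f(u)\le\Delta.\tag{1}$$

We also use the converse, due to Blackwell (1953); see also Dong et al. (2022). If laws $P',Q'$ on $\mathbb R$ satisfy $\mathbb E_{Q'}\phi\ge f(\mathbb E_{P'}\phi)$ for all tests, then a single Markov kernel sends $P$ to $P'$ and $Q$ to $Q'$.

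## 3 Main Results

We consider biased scores first and noisy scores second. All proofs are in Appendix A.

### 3.1 The Optimal Representation for Biased Scores

**Assumption 3.1.** The features are $X=(S,T)$. The score is $S=R$ in group 0 and $S=\tau(R)$ in group 1, where $\tau$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. Moreover:

1. Given $Y=y$ and $A$, the unbiased score $R$ has density $k(r\mid y)>0$. For $y<y'$, the ratio $k(r\mid y')/k(r\mid y)$ is nondecreasing in $r$.
2. Given $S=s$, $A=a$ and $Y$, the proxies $T$ have law $P_a^s$. The laws $P_0^s$ and $P_1^s$ are mutually absolutely continuous.
3. If $\chi$ is bounded and $\int\chi(r)k(r\mid y)\,dr=0$ for $\pi_0\wedge\pi_1$-almost every $y$, then $\chi=0$ almost everywhere.

Condition 3 is bounded completeness. By analyticity, it holds for $R=Y+\mathcal N(0,\sigma^2)$ whenever $\pi_0\wedge\pi_1$ is not concentrated on a countable set. In particular, the labels may be bounded. The proxies may have any dimension and need no parametric form.

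If $A$ were observed, $R$ would be an invariant representation that loses no information within either group. The model thus isolates the difficulty of not seeing $A$.

**Construction.** In each component of $\{r:\tau(r)\ne r\}$, choose a point $b$ and take the half-open interval between $b$ and $\tau(b)$. These intervals contain exactly one point $o$ of each nontrivial orbit of $\tau$. Write that orbit as $r_j=\tau^j(o)$, $j\in\mathbb Z$.

Let $U_j$ and $f_j$ be the rank and curve of $(P_1^{r_j},P_0^{r_j})$. Define increasing bijections $F_j$ of $[0,1]$, depending on $o$, by
$$F_0=\mathrm{id},\qquad F_j=f_j\circ F_{j-1}\quad(j\in\mathbb Z).$$
When $S=r_j$, set
$$Z^*=(O,W)=\big(o,\;F_{j-1}^{-1}(U_j)\big).\tag{2}$$
When $\tau(S)=S$, set $Z^*=(S,V)$ and give the orbit the single index $j=0$. The construction uses neither $k$ nor the label laws.

**Theorem 3.1.** Under Assumption 3.1, $Z^*$ is invariant. For every invariant regressor $\hat Y$ there is a measurable function $h$ such that
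$$\mathbb E[\ell(y,h(Z^*))\mid Y=y,A=a]\;\le\;\mathbb E[\ell(y,\hat Y)\mid Y=y,A=a]$$
for all $y\in\mathcal Y$, both groups $a$, and all losses $\ell$.

**Remark.** The observed score $r_j$ comes either from a member of group 0 with $R=r_j$ or from a member of group 1 with $R=r_{j-1}$. Only the proxies can tell these two apart. Invariance therefore limits how well any representation separates neighboring points of an orbit. The representation $Z^*$ attains all these limits together, and it orders its values so that they accumulate along the orbit.

**Corollary 3.2.** Let $\theta\in(0,1)$ and $\pi^\theta=\theta\pi_0+(1-\theta)\pi_1$. Among all invariant regressors, $\theta\,\mathrm{Err}_0+(1-\theta)\,\mathrm{Err}_1$ is minimized by $h_\theta(Z^*)$, where
$$h_\theta(o,w)=\frac{\sum_j F_j'(w)\,(\tau^j)'(o)\int y\,k(r_j\mid y)\,\pi^\theta(dy)}{\sum_j F_j'(w)\,(\tau^j)'(o)\int k(r_j\mid y)\,\pi^\theta(dy)}.\tag{3}$$
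In particular, $\hat Y^*=h_\alpha(Z^*)=\mathbb E[Y\mid Z^*]$ minimizes $\mathrm{Err}$.

**Geometric Interpretation.** Random mixtures of invariant regressors are invariant, so the attainable pairs $(\mathrm{Err}_0,\mathrm{Err}_1)$ form a convex set. Corollary 3.2 gives all its lower supporting lines of negative slope, with a point of contact for each. Moving along this frontier changes only the prediction head. If $\pi_0=\pi_1$, the frontier is a single point on the diagonal.

**Theorem 3.3.** Suppose also that $dP_0^s/dP_1^s$ has no atoms under $P_1^s$, for almost every $s$. Then $\hat Y^*$ is a function of $X$ alone, and it is the unique invariant minimizer of $\mathrm{Err}$. If regressors $\hat Y_n$ satisfy
$$I(\hat Y_n;A\mid Y)\to0,\qquad\limsup_n\mathrm{Err}(\hat Y_n)\le\mathrm{Err}(\hat Y^*),$$
then $\hat Y_n\to\hat Y^*$ in probability and $\mathrm{Err}(\hat Y_n)\to\mathrm{Err}(\hat Y^*)$.

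**Game-Theoretic Interpretation.** With an optimal discriminator, the cross-entropy objective of Chi et al. equals $\mathrm{Err}(h(Z))+\lambda I(Z;A\mid Y)$ up to a constant. The choice $Z=\hat Y^*$ has value $\mathrm{Err}(\hat Y^*)$ for every $\lambda$. By Theorem 3.3 and data processing, any $o(1)$-optimal population solutions over unrestricted encoders and heads converge to $\hat Y^*$ as $\lambda\to\infty$.

This argument does not extend to their Wasserstein variant, because a minimizer of the joint Wasserstein distance need not be invariant. For example, take $X$ uniform on $[0,1]$ and independent of $A$, with $Y=X+A/2$ and $Z=X$. The joint distance equals its lower bound $W_1(\pi_0,\pi_1)=1/2$, yet $(Z,Y)$ determines $A$.

### 3.2 The Minimax Regressor for Noisy Scores

Chi et al. suspect that unequal feature noise explains the large loss of accuracy on one of their datasets. The next model quantifies this effect.

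**Assumption 3.2.** We have $\mathcal Y=\mathbb R$ and $X=(S,T)$, with
$$S=Y+\xi+A\zeta,\qquad T\mid(Y,A)\sim P_A.$$
The variables $\xi$, $\zeta$ and $(Y,A,T)$ are independent. The characteristic function of $\xi$ is nonzero on a dense set. The laws $P_0,P_1$ are mutually absolutely continuous, and $\Delta=d_{\rm TV}(P_0,P_1)>0$.

Let $\nu$ be the law of $\zeta$, and let $U,f$ be the rank and curve of $(P_1,P_0)$. We now seek guarantees for all label laws. Accordingly, invariance is required at every $y$, and a regressor is judged by
$$\overline{\mathrm{Err}}(\hat Y)=\sup_{y,a}\mathbb E\big[\ell(|\hat Y-y|)\mid Y=y,A=a\big].$$
Here $\ell\ge0$ is continuous, nondecreasing and unbounded. Call a law $\mu$ on $\mathbb R$ *feasible* if
$$(\mu*\nu)(B)\ge f(\mu(B))\quad\text{for all Borel sets }B.\tag{4}$$

**Theorem 3.4.** Under Assumption 3.2,
$$\inf_{\hat Y\text{ invariant}}\overline{\mathrm{Err}}(\hat Y)=\inf_{\mu\text{ feasible}}\int\mathbb E\,\ell(|\xi+\zeta+w|)\,\mu(dw).$$
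The value of each feasible $\mu$ is attained by a regressor whose error $\hat Y-Y$ is independent of $(Y,A)$.

Such a regressor has the same error distribution in both groups, whatever $\pi_0$ and $\pi_1$ are. Different label distributions therefore need not cause any accuracy disparity.

For symmetric noise the program can be solved. Let $\Gamma$ be the odd extension of $f^{-1}$ to $[-1,1]$, and define
$$H_0=\operatorname{sign},\qquad H_{n+1}=\Gamma\circ(\nu*H_n).$$

**Theorem 3.5.** Under Assumption 3.2, suppose that $\xi$ and $\zeta$ are symmetric and unimodal about zero, and that $\zeta$ has a density. Then $H_n$ converges to a solution of
$$H^*=\Gamma\circ(\nu*H^*)$$
whose restriction to $[0,\infty)$ is a continuous distribution function. Let $(H^*)^{-1}$ be its quantile function and $\epsilon$ an independent uniform sign. The regressor
$$\hat Y=S+\epsilon\,(H^*)^{-1}(U)$$
has error independent of $(Y,A)$. It minimizes $\overline{\mathrm{Err}}$ among invariant regressors for all $\ell$ simultaneously.

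The optimal rule adds more noise the more an individual resembles the less noisy group. When bias and noise occur together, their costs add up to constant factors.

**Theorem 3.6.** Under Assumption 3.2, let $\xi\sim\mathcal N(0,\sigma^2)$ and $\zeta\sim\mathcal N(c,v)$ with $v\ge0$, and suppose $\Delta\le1/8$. For squared loss, the invariant minimax error is $\sigma^2+v+\Pi$, where
$$\frac1{48}\Big(\frac{c^2}{\Delta^2}+\frac v\Delta\Big)\le\Pi\le4\Big(\frac{c^2}{\Delta^2}+\frac v\Delta\Big).$$

The term $\sigma^2+v$ is the minimax error of the noisier group when $A$ is observed. Thus $\Pi$ is the additional price of achieving invariance through proxies.

## 4 The Gaussian Model

Consider
$$X=b+\beta Y+\delta A+N,\qquad N\sim\mathcal N(0,\Sigma)\text{ independent of }(Y,A),$$
with $\Sigma\succ0$ and $\beta\neq0$. Assume that $\pi_0\wedge\pi_1$ is not concentrated on a countable set. The model has this form whenever $(X,Y)$ is Gaussian within each group with a common nonsingular covariance. Using the inner product $\langle x,x'\rangle=x^\top\Sigma^{-1}x'$, put
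$$\sigma=1/\|\beta\|,\qquad c=\sigma^2\langle\beta,\delta\rangle,\qquad\kappa=\|\delta-c\beta\|.$$
These are the score noise, the score bias and the proxy strength. Assume $c\ne0$ and $\kappa>0$. Let $\varphi_\Sigma$ be the density of $N$, and let $\pi=\pi^\alpha$ be the overall label law.

**Theorem 4.1.** The unique invariant minimizer of $\mathrm{Err}$ is
$$\hat Y^*(x)=\frac{\sum_{j\in\mathbb Z}\int y\,\varphi_\Sigma(x-b-\beta y-j\delta)\,\pi(dy)}{\sum_{j\in\mathbb Z}\int\varphi_\Sigma(x-b-\beta y-j\delta)\,\pi(dy)},$$
that is, $\hat Y^*=\mathbb E[Y\mid X\bmod\mathbb Z\delta]$. Every linear invariant representation, with any prediction head, has strictly larger error.

A linear invariant encoder discards the whole direction $\mathbb R\delta$. The optimal encoder wraps that direction around a circle. It predicts as if there were infinitely many groups, shifted by $j\delta$ for $j\in\mathbb Z$.

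To measure the gain, put $\varphi_j(t)=\varphi(t-j\kappa)$ and
$$\psi=\frac{\sum_j j\varphi_j}{\sum_j\varphi_j},\qquad M(\kappa)=\int\psi^2\varphi_0,\qquad m(\kappa)=\frac12\int\frac{\varphi_0\varphi_1}{\varphi_0+\varphi_1}.$$

**Theorem 4.2.** For squared loss, the smallest worst-case errors are as follows, and each is attained.

| Requirement | Minimax error |
|---|---|
| None | $\sigma^2+c^2m(\kappa)$ |
| $\mathrm{Err}_0=\mathrm{Err}_1$ for all label laws | $\sigma^2+c^2m(\kappa)$ |
| Invariance, with or without this parity requirement | $\sigma^2+c^2M(\kappa)$ |
| A linear invariant representation with any head | $\sigma^2+c^2/\kappa^2$ |

For every $\kappa>0$ we have $M(\kappa)\ge2m(\kappa)$. As $\kappa\to\infty$,
$$M(\kappa)\sim2m(\kappa)\sim\sqrt{\pi/2}\;\kappa^{-1}e^{-\kappa^2/8}.$$

Measured above $\sigma^2$, conditional invariance costs at least twice as much as accuracy parity, and the factor two is sharp. Restricting to linear encoders turns an exponentially small cost into a polynomial one.

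## 5 Related Work

**Algorithmic Fairness.** Hardt et al. (2016) introduced equalized odds and used ROC curves to enforce it for binary labels. Their curves measure how well a score detects the label, whereas ours measure how well proxies detect the group. Khani and Liang (2020) study feature noise as a cause of unequal losses. Van Rooyen (2026) gives a binary example in which group-specific noise leaves only uninformative equalized-odds rules.

**Fair Regression.** Optimal group-blind regression under demographic parity is characterized by Divol and Gaucher (2024), and its relaxations by Generali Lince et al. (2026). For equalized odds, Woodworth et al. (2017) treat the jointly Gaussian case, and del Barrio et al. (2020) compute the best linear rule in a normal model. Tang and Zhang (2022) study when nontrivial equalized-odds regressors exist. Xu (2026) describes the randomized information-theoretic frontier as the concave closure of the deterministic one, without identifying an optimal regressor.

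**Fair Representation.** The problem studied here comes from Chi et al. (2021). Veitch et al. (2021) observe that, when the label causes the features, counterfactual invariance implies conditional invariance. Removing an additive shift by modular reduction is an old idea in communications (Tomlinson, 1971). Our contribution is optimality among all invariant encoders.

**Comparison of Experiments and Privacy.** The recursion $F_j=f_j\circ F_{j-1}$ is an inhomogeneous version of the one behind canonical noise distributions (Awan and Vadhan, 2023). Awan and Ramasethu (2023) establish extremal properties of those distributions. Theorem 3.1 is analogous to the universal optimality of the geometric mechanism (Ghosh et al., 2009). The last two steps of its proof adapt arguments of Karlin and Rubin (1956), Lehmann (1988), and Quah and Strulovici (2009). Theorem 3.4 uses Hunt–Stein averaging, as in Girshick and Savage (1951). Theorem 3.5 uses monotone iteration, a standard method for nonlinear convolution equations (Weinberger, 1982). The function $\psi$ is the Pitman estimator of an integer normal mean, a model studied by Hammersley (1950).

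## 6 Conclusion

We have identified the best conditionally invariant representation under monotone score bias, and the minimax invariant regressor under unequal symmetric noise. Both are determined by the ROC curves of the proxies. In the Gaussian model the solution is periodic, and it shows that invariance is a strictly more expensive requirement than accuracy parity.

These are population results for two groups. For simultaneous bias and noise we have an exact variational formula and order-sharp bounds for weak proxies, but no closed form. The optimal rules also rely on inferring the group from proxies, which may be objectionable in applications.

## Appendix A: Missing Proofs

### Proof of Lemma 2.2

Let $\Lambda$ be the quantile function of $L$ under $P$. Then $L=\Lambda(U)$ almost surely, so $f(u)=\int_0^u\Lambda$. Since $\Lambda$ is positive and nondecreasing with integral one, $f$ is a convex increasing bijection.

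For $u=\mathbb E_P\phi\in(0,1)$,
$$\mathbb E_Q\phi-f(u)=\mathbb E_P\big[(\phi-\mathbf 1\{U\le u\})(L-\Lambda(u))\big].$$
The integrand is nonnegative, which gives the inequality and its equality case. The cases $u=0,1$ are immediate.

It follows that $\max_u(u-f(u))=\Delta$. The function $u-f(u)$ is concave and vanishes at 0 and 1, which gives (1). ∎

### Proof of Theorem 3.1

Choose jointly measurable versions of the likelihood ratios. The ranks, curves and quantiles below are then jointly measurable.

**Step 1: $Z^*$ is invariant.** Condition on $Y$ and on $R=r_j$.

- In group 0, $S=r_j$ and $U_j$ has distribution function $f_j$. Hence $W$ has distribution function $f_j\circ F_{j-1}=F_j$.
- In group 1, $S=r_{j+1}$ and $U_{j+1}$ is uniform. Hence $W=F_j^{-1}(U_{j+1})$ also has distribution function $F_j$.

In both groups $O=o$. At a fixed point, $Z^*=(R,V)$ in both groups. So the law of $Z^*$ given $(R,Y,A)$ depends only on $R$, and $R\perp A\mid Y$ gives invariance.

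**Step 2: the constraint along an orbit.** Let $\hat Y$ be invariant, and put $K_t(s,\cdot)=\Pr(\hat Y\le t\mid S=s,T=\cdot)$. Given $R=r$ and $Y$, its distribution functions in the two groups are
$$G^0(t\mid r)=\int K_t(r,\cdot)\,dP_0^r,\qquad G^1(t\mid r)=\int K_t(\tau(r),\cdot)\,dP_1^{\tau(r)}.$$
Apply completeness to their difference for each rational $t$. This gives $G^0=G^1=:G$ outside a null set of values $r$. The orbits meeting that set form a null set, because $\tau$ is a diffeomorphism. Discard them.

On a remaining nontrivial orbit, write $G_j(t)=G(t\mid r_j)$. The test $K_t(r_j,\cdot)$ has mean $G_{j-1}(t)$ under $P_1^{r_j}$ and mean $G_j(t)$ under $P_0^{r_j}$. Lemma 2.2 gives
$$G_j(t)\ge f_j(G_{j-1}(t)).\tag{5}$$
Since $F_j=f_j\circ F_{j-1}$, it follows that for all $t$ and $w$,
$$G_{j-1}(t)\ge F_{j-1}(w)\ \Longrightarrow\ G_j(t)\ge F_j(w).\tag{6}$$

**Step 3: from scores to labels.** Given $Y=y$ and $O=o$, in either group, $R=r_j$ has probability
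$$p_y(j)\propto k(r_j\mid y)\,(\tau^j)'(o).$$
The normalizing sum is the density of $O$ given $Y=y$, so it is finite for almost every $o$. Discard the orbits where it is infinite for some rational $y$. Statements about any other fixed $y$ exclude one further null set, which does not affect the definition of $h$ below.

Given $(Y,O)=(y,o)$, the distribution functions of $\hat Y$ and $W$ are
$$\bar G_y=\sum_jp_y(j)G_j,\qquad\bar F_y=\sum_jp_y(j)F_j.$$
For $w\in(0,1)$ define the finite number
$$q_y(w)=\inf\{t:\bar G_y(t)\ge\bar F_y(w)\}.$$
Because $\bar F_y$ is continuous, $q_y(W)$ has the same conditional law as $\hat Y$.

Suppose $\tau(o)>o$. We claim that $q_y(w)$ is nonincreasing in $y$. Fix $y<y'$ and $t$, put $D_j=G_j(t)-F_j(w)$, and assume $\sum_jp_y(j)D_j\ge0$. It suffices to show that $\sum_jp_{y'}(j)D_j\ge0$.

This is clear if all $D_j\ge0$. Otherwise, (6) provides an index $i$ with $D_j<0$ for $j<i$ and $D_j\ge0$ for $j\ge i$. Since $r_j$ increases with $j$, the ratio $\rho_j=p_{y'}(j)/p_y(j)$ is positive and nondecreasing. Hence $(\rho_j-\rho_i)D_j\ge0$ for all $j$, and
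$$\sum_jp_{y'}(j)D_j\ge\rho_i\sum_jp_y(j)D_j\ge0.$$
This proves the claim. At a fixed point $q_y$ does not depend on $y$, so the claim holds there too.

**Step 4: one head for all labels.** When $\tau(o)\ge o$, define
$$h(o,w)=\sup_{y'\in\mathcal Y\cap\mathbb Q}\min\{y',q_{y'}(w)\}.$$
Fix $y\in\mathcal Y$. Terms with $y'\le y$ are at most $y$, and terms with $y'>y$ are at most $q_y(w)$. For a lower bound, let rational $y'$ increase to $y$ and use $q_{y'}\ge q_y$. Together these give
$$\min\{y,q_y(w)\}\le h(o,w)\le\max\{y,q_y(w)\}.\tag{7}$$
Thus $\ell(y,h(o,W))\le\ell(y,q_y(W))$ for every loss.

When $\tau(o)<o$, change the signs of $Y,R,S$ and $\hat Y$. This preserves Assumption 3.1, the indices $j$, the functions $F_j$ and the variable $W$, and it makes the orbit increasing. Apply Steps 2–4 and change the signs back.

Taking expectations over $(O,W)$ given $(Y,A)=(y,a)$ finishes the proof. ∎

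### Proof of Corollary 3.2

By Theorem 3.1 it suffices to consider regressors $h(Z^*)$. By Step 1, the density of $Z^*$ given $Y=y$ is, in both groups,
$$\sum_jk(r_j\mid y)(\tau^j)'(o)F_j'(w).\tag{8}$$
Here each $F_j$ is absolutely continuous with an almost everywhere positive derivative, because this is true of every $f_j$ and $f_j^{-1}$.

The weighted error is therefore the Bayes risk for the likelihood (8) and the prior $\pi^\theta$. The posterior mean (3) minimizes it. ∎

### Proof of Theorem 3.3

Without atoms, the ranks do not use the seed. At fixed points, (3) does not depend on $w$. So $\hat Y^*$ is a function of $X$.

**Uniqueness.** Let $\hat Y$ be an invariant minimizer, with the head $h$ from Theorem 3.1. Then $h(Z^*)$ is also a minimizer, so $h(Z^*)=\hat Y^*$ almost surely. Equality of the errors and (7) force $h(O,W)=q_y(W)$ almost surely given $Y=y$, for almost every label $y$. This has two consequences.

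First, $\hat Y$ and $\hat Y^*$ have the same law given $Y$. By completeness, they have the same law given $R$.

Second, since (8) is positive, $h(o,\cdot)$ agrees almost everywhere with a nondecreasing function on almost every increasing orbit. There, $\{\hat Y^*\le t\}=\{W\le w_t\}$ up to null sets, for some $w_t\in[0,1]$.

Hence $G_j(t)=F_j(w_t)$ for all $j$, and equality holds in (5). Lemma 2.2 gives
$$K_t(r_j,\cdot)=\mathbf 1\{U_j\le F_{j-1}(w_t)\}=\mathbf 1\{\hat Y^*\le t\}$$
almost surely, for all rational $t$. Thus $\hat Y=\hat Y^*$ on increasing orbits. Decreasing orbits follow by reflection. At a fixed point, the common law given $R$ is a point mass, so the regressors agree there too.

**Convergence.** The errors are eventually bounded, so the laws of $(X,Y,A,\hat Y_n)$ are tight. Let $(X,Y,A,\hat Y)$ be any subsequential weak limit. The law of $(X,Y,A)$ is fixed, so approximation in $L^1$ shows that
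$$\mathbb E[\chi(X,Y,A)\phi(\hat Y_n)]\to\mathbb E[\chi(X,Y,A)\phi(\hat Y)]\tag{9}$$
along the subsequence, for bounded measurable $\chi$ and bounded continuous $\phi$.

Applying (9) to $\chi-\mathbb E[\chi\mid X]$ gives $\hat Y\perp(Y,A)\mid X$, so $\hat Y$ is a regressor. For $|\chi|,|\phi|\le1$, Pinsker's inequality gives
$$\big|\mathbb E[(A-\mathbb E[A\mid Y])\chi(Y)\phi(\hat Y_n)]\big|\le\sqrt{I(\hat Y_n;A\mid Y)/2}\to0.$$
So $\hat Y$ is invariant. By lower semicontinuity, along the subsequence,
$$\mathrm{Err}(\hat Y^*)\le\mathrm{Err}(\hat Y)\le\liminf\mathrm{Err}(\hat Y_n)\le\limsup\mathrm{Err}(\hat Y_n)\le\mathrm{Err}(\hat Y^*).$$
Thus the errors converge, and $\hat Y=\hat Y^*$ by uniqueness. Convergence of the form (9) to a function of $X$ implies convergence in probability. ∎

### Proof of Theorem 3.4

**Upper bound.** Let $\mu$ be feasible. Every test is a mixture of indicators and $f$ is convex, so (4) extends to tests. By Blackwell's theorem we can generate $W$ from $T$ with law $\mu$ under $P_1$ and law $\mu*\nu$ under $P_0$.

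The error of $S+W$ is $\xi+W$ in group 0 and $\xi+\zeta+W$ in group 1. At every label, both have law $\mathrm{law}(\xi)*\nu*\mu$. So $S+W$ is invariant and has the stated risk.

**Lower bound.** Let $\hat Y$ be invariant with $\overline{\mathrm{Err}}(\hat Y)<\infty$. Put $\xi_0=\xi$ and $\xi_1=\xi+\zeta$, and let $Y_n$ be uniform on $[-n,n]$. Define two kinds of laws:

- $\eta_n$ is the law of $\hat Y-Y$ when the label is $Y_n$. By invariance it is the same in both groups.
- $\mu_{a,n}$ is the law of $\hat Y-S$ when the regressor is fed $S=Y_n$ and an independent $T\sim P_a$.

The pairs $(Y_n+\xi_a,\xi_a)$ and $(Y_n,\xi_a)$ are within total variation distance $\mathbb E\min\{1,|\xi_a|/(2n)\}$, which tends to zero. Since $\hat Y-Y=(\hat Y-S)+\xi_a$, we obtain
$$d_{\rm TV}\big(\eta_n,\ \mu_{a,n}*\mathrm{law}(\xi_a)\big)\to0.$$

We have $\int\ell(|e|)\,\eta_n(de)\le\overline{\mathrm{Err}}(\hat Y)$ and $\ell$ is unbounded. So $(\eta_n)$ is tight, and hence both sequences $(\mu_{a,n})$ are tight. Their limits along a common subsequence satisfy
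$$\mu_0*\mathrm{law}(\xi)=\eta=\mu_1*\nu*\mathrm{law}(\xi).$$
Cancel the characteristic function of $\xi$ on a dense set and use continuity. This gives $\mu_0=\mu_1*\nu$.

The laws $\mu_{1,n},\mu_{0,n}$ are images of $P_1,P_0$ under one kernel. Therefore $\int\phi\,d\mu_{0,n}\ge f(\int\phi\,d\mu_{1,n})$ for every test. This passes to the limit for continuous tests, and then to all tests by approximation in $L^1(\mu_0+\mu_1)$. Hence $\mu_1$ is feasible. By lower semicontinuity, its value is $\int\ell(|e|)\,\eta(de)\le\overline{\mathrm{Err}}(\hat Y)$. ∎

### Proof of Theorem 3.5

Write $\nu(\cdot)$ for the density of $\zeta$. For bounded odd $H$ and $t>0$,
$$(\nu*H)(t)=\int_0^\infty[\nu(t-u)-\nu(t+u)]H(u)\,du.$$
The bracket is nonnegative by symmetry and unimodality. So convolution with $\nu$ preserves the order of odd functions on $(0,\infty)$, and composition with $\Gamma$ does too.

**Existence.** Since $H_1\le H_0$ on $(0,\infty)$, the sequence decreases there. Each $H_n$ is odd and nondecreasing, and so is the limit $H^*$. Dominated convergence gives the fixed-point equation, which in turn shows that $H^*$ is continuous. Its limit at $+\infty$ is a fixed point of $f$, so by (1) it is 0 or 1.

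To exclude 0, let $\gamma=2\Gamma(1/2)>1$. Concavity gives $\Gamma(u)\ge\gamma u$ on $[0,1/2]$. Choose $\omega>0$ with $\gamma\,\mathbb E\cos(\omega\zeta)\ge1$. We show by induction that
$$H_n(t)\ge\tfrac12\sin(\omega t)\qquad(t>0).$$
This holds for $n=0$. If it holds for $n$, then $(\nu*H_n)(t)\ge\frac12\mathbb E[\cos(\omega\zeta)]\sin(\omega t)$. Where the sine is nonnegative, applying $\Gamma$ gives the bound for $n+1$. Elsewhere the bound follows from $H_{n+1}\ge0$. Thus $H^*\not\equiv0$, and $H^*(+\infty)=1$.

**Invariance.** For a law $\mu$, let $H_\mu$ be the odd function equal to $\mu([-t,t])$ for $t>0$. If $F$ is the distribution function of $\mu$, then $H_\mu(t)=F(t)-F(-t)$ almost everywhere. Since $\nu$ is a symmetric density, $H_{\mu*\nu}=\nu*H_\mu$.

Let $\mu^*$ be the symmetric law with $H_{\mu^*}=H^*$, and put $W=\epsilon(H^*)^{-1}(U)$. In group 1, $W\sim\mu^*$. In group 0, $W$ is symmetric and
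$$\Pr(|W|\le t)=f(H^*(t))=(\nu*H^*)(t),$$
so $W\sim\mu^**\nu$. As in the previous proof, the error of $S+W$ is independent of $(Y,A)$.

**Optimality.** For feasible $\mu$, apply (4) to $[-t,t]$. This gives $H_\mu\le\Gamma\circ(\nu*H_\mu)$ on $(0,\infty)$. Starting from $H_\mu\le H_0$, induction yields $H_\mu\le H_n$ for all $n$, and so $H_\mu\le H^*$. Thus $\mu^*$ makes $|W|$ stochastically smallest among feasible laws.

The sum $\xi+\zeta$ has a symmetric unimodal density, since that class is closed under convolution (Wintner's theorem). Hence $\Pr(|\xi+\zeta+w|\le t)$ is even in $w$ and nonincreasing in $|w|$. It follows that $\mathbb E\,\ell(|\xi+\zeta+w|)$ is a nondecreasing function of $|w|$. So $\mu^*$ solves the program of Theorem 3.4 for every $\ell$. ∎

### Proof of Theorem 3.6

Translations preserve feasibility, so Theorem 3.4 gives $\Pi=\inf_{\mu\text{ feasible}}\operatorname{Var}(\mu)$. If $c=v=0$, a point mass is feasible and there is nothing to prove. Assume otherwise.

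**Lower bound.** By (1), a feasible $\mu$ satisfies $d_{\rm TV}(\mu,\mu*\nu)\le\Delta$. The characteristic functions therefore obey
$$|\hat\mu(\omega)|\,|1-\hat\nu(\omega)|\le2\Delta.$$
On the interval where $\omega^2\operatorname{Var}(\mu)\le1$, we have $|\hat\mu|\ge1/2$. Hence $|1-\hat\nu|\le4\Delta\le1/2$ there. By continuity, the principal logarithm of $\hat\nu$ on this interval is $i\omega c-\omega^2v/2$. So
$$|i\omega c-\omega^2v/2|\le-\log(1-4\Delta)\le6\Delta.$$
It follows that $c^2/\Delta^2\le36\operatorname{Var}(\mu)$ and $v/\Delta\le12\operatorname{Var}(\mu)$. Adding these gives the lower bound.

**Upper bound.** Let $\mu$ have the logistic density $p(w)\propto\cosh^{-2}(w/2s)$, whose variance is $\pi^2s^2/3$. With $u=\tanh(w/2s)$,
$$\frac{p(w-z)}{p(w)}=\big(\cosh(z/2s)-u\sinh(z/2s)\big)^{-2}.$$
Average over $z\sim\mathcal N(0,v)$. By Jensen's inequality the average is at least $e^{-v/(4s^2)}$. It is convex in $u$, so it is at most its value $e^{v/(2s^2)}$ at $u=\pm1$. A shift by $c$ changes $\log p$ by at most $|c|/s$. Therefore
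$$\Big|\log\frac{p*\nu}{p}\Big|\le\frac{|c|}s+\frac v{2s^2}.$$

Choose $s$ so that the right side equals $l=\log(1+\Delta)$. Then $|p*\nu-p|\le\Delta p$. Integrating over $B$ and over its complement, and using (1), gives
$$(\mu*\nu)(B)\ge\mu(B)-\Delta\min\{\mu(B),1-\mu(B)\}\ge f(\mu(B)).$$
So $\mu$ is feasible. Finally,
$$s^2=\frac{|c|s}l+\frac v{2l}\le\frac{s^2}2+\frac{c^2}{2l^2}+\frac v{2l}.$$
Thus $s^2\le c^2/l^2+v/l$. Since $l\ge0.94\Delta$ for $\Delta\le1/8$, the upper bound follows. ∎

### Proof of Theorem 4.1

**The formula.** Define
$$S=\sigma^2\langle\beta,X-b\rangle=Y+cA+\sigma N_1,\qquad T=\kappa^{-1}\langle\delta-c\beta,X-b\rangle=\kappa A+N_2.$$
Here $N_1,N_2$ are independent standard normals. The component $N^\perp$ of $X-b$ orthogonal to $\beta$ and $\delta$ is independent of $(S,T,Y,A)$. We include it among the proxies, where it does not affect the likelihood ratio. Assumption 3.1 holds with $\tau(r)=r+c$, and the likelihood ratio has no atoms.

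The construction gives
$$U_j=\Phi(\kappa-T),\qquad f_j(u)=\Phi(\Phi^{-1}(u)-\kappa),\qquad F_j(w)=\Phi(\Phi^{-1}(w)-j\kappa).$$
With $j=\lfloor S/c\rfloor$, formula (2) becomes
$$(O,\Phi^{-1}(W))=(S-jc,\ j\kappa-T).$$
This is a one-to-one encoding of $(S,T)$ modulo $\mathbb Z(c,\kappa)$. Its likelihood at $y$ is proportional to $\sum_j\varphi_\Sigma(X-b-\beta y-j\delta)$. Corollary 3.2 and Theorem 3.3 give the formula and its uniqueness.

**Linear representations.** Put $L=S-cT/\kappa$. Then $L=Y+\mathcal N(0,s^2)$ in both groups, where $s^2=\sigma^2+c^2/\kappa^2$. Also,
$$X=b+\beta L+\delta T/\kappa+N^\perp.$$
A linear representation $BX$ is invariant exactly when $B\delta=0$, and it is then a function of $(L,N^\perp)$. So no head does better than $\mathbb E[Y\mid L]$.

Both $L$ and $e^{2\pi iS/c}$ are functions of $Z^*$. If $\mathbb E[Y\mid L]$ were optimal, it would equal $\mathbb E[Y\mid Z^*]$, and hence
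$$\mathbb E\big[(Y-\mathbb E[Y\mid L])\,e^{2\pi iS/c}\mid L\big]=0.\tag{10}$$
Given $(Y,L)$, the variable $S-cA$ is Gaussian with constant variance and mean $(1-\rho)Y+\rho L$, where $\rho=\sigma^2/s^2<1$. So (10) also holds with $e^{i\omega Y}$ in place of $e^{2\pi iS/c}$, where $\omega=2\pi(1-\rho)/c\ne0$.

Consider the entire function $J(z)=\mathbb E\,e^{zY-Y^2/(2s^2)}$. The last identity reads
$$J'(z+i\omega)J(z)=J(z+i\omega)J'(z)\qquad(z\in\mathbb R).$$
Thus $J(z+i\omega)/J(z)$ is constant. By uniqueness of Laplace transforms, $e^{i\omega Y}$ is almost surely constant. This confines $Y$ to a countable set, a contradiction. ∎

### Proof of Theorem 4.2

We keep the notation of the previous proof.

**Upper bounds.** Since $\psi(t+\kappa)=\psi(t)+1$, the regressor $S-c\psi(T)$ has error $\sigma N_1-c\psi(N_2)$ in both groups. It is invariant and has constant risk $\sigma^2+c^2M$.

Let $e=\varphi_1/(\varphi_0+\varphi_1)$. By symmetry, $\int e^2\varphi_0=\int(1-e)^2\varphi_1$, and the sum of these integrals is $2m$. So $S-c\,e(T)$ has constant risk $\sigma^2+c^2m$. Constant risk implies accuracy parity for all label laws.

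**Lower bounds.** Give both groups the label law $\mathcal N(0,u)$, and put $\eta=u/(u+\sigma^2)$. The worst-case error of an invariant regressor is at least $\mathrm{Err}(\hat Y^*)$, which we may evaluate in group 0. By Theorem 4.1,
$$\hat Y^*=\eta\Big(S-c\sum_jj\,w_j\Big),\qquad w_j\propto\varphi_j(T)\exp\Big(-\frac{(S-jc)^2}{2(u+\sigma^2)}\Big),\quad\sum_jw_j=1.$$
In group 0, $Y-\eta S$ is independent of $(S,T)$ and has variance $\eta\sigma^2$. Hence
$$\mathrm{Err}(\hat Y^*)=\eta\sigma^2+\eta^2c^2\,\mathbb E\Big(\sum_jj\,w_j\Big)^2.$$
Write $S=\sqrt{u+\sigma^2}\,G$ with $G$ standard normal, and let $u\to\infty$. Then $\sum_jjw_j\to\psi(T)$ for every $(G,T)$. Fatou's lemma gives the lower bound $\sigma^2+c^2M$.

For unrestricted regressors, use the same label law with $A$ uniform. The Bayes risk is $\eta\sigma^2+\eta^2c^2\,\mathbb E\operatorname{Var}(A\mid S,T)$. As $u\to\infty$, the posterior probability of $A=1$ tends to $e(T)$. So this risk tends to $\sigma^2+c^2m$.

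For linear invariant representations, the problem reduces to estimating $y$ from $L\sim\mathcal N(y,s^2)$. Its minimax risk is $s^2=\sigma^2+c^2/\kappa^2$, attained by $L$.

**Comparison of $M$ and $m$.** Split $\psi$ into its positive and negative parts, and shift the negative part by $\kappa$. Pointwise minimization over the value of $\psi$ gives
$$M=\int\big[\psi_+^2\varphi_0+(1-\psi)_+^2\varphi_1\big]\ge\int\frac{\varphi_0\varphi_1}{\varphi_0+\varphi_1}=2m.$$

For the other direction, let $\Theta=\sum_j\varphi_j$. Folding onto $[0,\kappa]$ and using the pairwise formula for a variance gives
$$M=\int_0^\kappa\sum_j(\psi-j)^2\varphi_j=\int_0^\kappa\sum_{i<j}(j-i)^2\frac{\varphi_i\varphi_j}\Theta=\sum_{n\ge1}n^2\int_{\mathbb R}\frac{\varphi_0\varphi_n}\Theta.$$
Use $\Theta\ge\varphi_0+\varphi_1$ for $n=1$, and $\Theta\ge2\sqrt{\varphi_0\varphi_n}$ for $n\ge2$. This yields
$$M\le2m+\frac12\sum_{n\ge2}n^2e^{-n^2\kappa^2/8}.$$
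Finally, centering the integral for $m$ at $\kappa/2$ and applying dominated convergence after rescaling gives
$$2m=e^{-\kappa^2/8}\int\frac{\varphi(t)}{2\cosh(\kappa t/2)}\,dt\sim\sqrt{\pi/2}\;\kappa^{-1}e^{-\kappa^2/8}.$$
The sum over $n\ge2$ is of smaller order, so $M\sim2m$. ∎
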